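# Three-Operator Splitting with a Subspace Constraint: A Counterexample to Linear Convergence and a Short Corrected Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note examines the main theorem of Watanabe and Sakurama (arXiv:2310.18625). That theorem asserts linear convergence of the Davis–Yin splitting (DYS) with a projection onto a subspace, and hence of the NIDS algorithm, whenever the smooth term is strongly convex. We cannot give a simpler proof of it, because it is false. We prove the following instead. (i) For two agents with quadratic losses and a common Euclidean-norm regularizer, the quantity claimed to decay geometrically equals $2/k$. (ii) Under the original hypotheses, the last iterate has error $o(k^{-1/2})$ and residual $o(k^{-1})$, and both exponents are optimal. (iii) The claimed inequality holds with some constants exactly when an error bound holds, which is the case for polyhedral regularizers. The positive results rest on two elementary inequalities.

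## 1 Introduction

Operator splitting is a standard tool for designing distributed algorithms. A prominent example is the *Davis–Yin splitting* (DYS) [2] for the problem

$$\min_{x\in\mathbb R^d}\ f(x)+g(x)+h(x).\tag{1}$$

Here $f$ is $L$-smooth and $\mu$-strongly convex, and $g,h$ are proper, closed, and convex. For a stepsize $\alpha\in(0,2/L)$ and $k=1,2,\ldots$, the method reads

$$
\begin{aligned}
x^k&=\operatorname{prox}_{\alpha h}(z^k),\\
y^k&=\operatorname{prox}_{\alpha g}\big(2x^k-z^k-\alpha\nabla f(x^k)\big),\\
z^{k+1}&=z^k+y^k-x^k.
\end{aligned}\tag{2}
$$

In consensus optimization, $g$ is the indicator function of a subspace, and (2) yields the NIDS algorithm [3].

Watanabe and Sakurama [1] obtain the NIDS in this way from a clique-wise coupled formulation. To state their main result, let $\zeta(x)=x-\alpha\nabla f(x)$, and let $x^*,z^*$ be the limits of $x^k,z^k$. Their $y^{k+1/2}$ and $y^{k+1}$ are our $x^k$ and $y^k$.

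**Claim** ([1, Theorem 1]). *Let $g$ be the indicator function of a subspace $V$, and let $z^1=\zeta(x^0)$ with $x^0$ arbitrary. Then, for all $k\ge1$,*

$$\Psi_{k+1}\le(1-C)\Psi_k,\qquad \Psi_k:=\|z^k-z^*\|^2+\nu\|\zeta(x^{k-1})-\zeta(x^*)\|^2,\tag{3}$$

*with explicit constants $\nu>0$ and $C\in(0,1)$ that depend on neither $V$ nor $h$.*

From this, [1, Theorem 2] deduces that the error of the NIDS is $O((1-C)^{k/2})$ for arbitrary convex regularizers. This note shows that both theorems are false, even if $\nu$ and $C$ may depend on the instance, and determines what holds in their place. The derivation of the algorithms in [1] is not at issue.

We make three contributions.

(i) We give a counterexample with two agents and variables in $\mathbb R^2$. It works for every admissible stepsize. Related obstructions are known. Davis [4, §6.1] and Davis and Yin [2, §D.6] construct slowly converging examples in infinite dimension. Alghunaim et al. [5, §VI] prove a lower bound for agent-specific regularizers in a dimension that grows with the accuracy. The closest example is that of Yuan and Xiao [6, Remark 4], which has two agents but concerns a different algorithm, Proximal-Tracking. Ours reduces to alternating projections between a ball and a tangent line, whose slow convergence is well known [7, Example 5.2], [8].

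(ii) With no additional hypothesis, and for arbitrary $g$, we prove $\|x^k-x^*\|^2=o(1/k)$ and show that the exponent is optimal. Davis and Yin [2, §1.2] obtain this order for the best iterate, and $o(1/\sqrt k)$ for the last one. We are not aware of an earlier proof of the last-iterate bound.

(iii) We characterize when (3) holds with some constants, and we verify the condition for sums of polyhedral and smooth regularizers. This covers the $\ell_1$ experiment in [1]. This part adapts known ideas. The link between error bounds and linear rates appears in [9], [10], and polyhedral structure is used in the same way in [6], [11]. For partly smooth regularizers, see [12].

Section 2 collects preliminaries, and Section 3 gives the counterexample. Section 4 presents the corrected rates and applies them to the NIDS. Section 5 proves the sublinear rate, and Section 6 concludes. No result of [1] is used in any proof.

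## 2 Preliminaries

**Notations.** We write $\delta_{\mathcal D}$ and $P_{\mathcal D}$ for the indicator function of a closed convex set $\mathcal D$ and the projection onto it. The relation $a_k\asymp b_k$ means that $a_k/b_k$ stays between two positive constants. A function is *polyhedral* if its epigraph is a polyhedron. We use basic convex analysis [13], including the cocoercivity inequality

$$\|\nabla f(x')-\nabla f(x)\|^2\le L\langle x'-x,\nabla f(x')-\nabla f(x)\rangle .$$

It implies that $\zeta$ is nonexpansive for $0<\alpha<2/L$.

The inner product on $\mathbb R^d$ is arbitrary. Norms, gradients, proximal operators, and the constants $L,\mu$ all refer to it. The choice $\langle u,v\rangle=v^\top Mu$ gives the variable metric DYS of [1].

If the constants of [1] are read in the Euclidean norm, it suffices to replace $\mu$ by $\mu/\lambda_{\max}(M)$. The constant $L$ remains valid. Indeed, after mollifying $f$, the matrix $M^{-1}\nabla^2f$ is self-adjoint in the $M$-metric, so its $M$-norm is its spectral radius, which is at most its Euclidean norm.

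**Operator splitting.** Let $T$ be the map $z^k\mapsto z^{k+1}$ defined by (2).

**Assumption 1.** The functions $f,g,h$ are as in (1), $0<\alpha<2/L$, and $T$ has a fixed point.

The Claim presupposes a fixed point through $z^*$, so this assumption adds nothing to its hypotheses. Put

$$F=\alpha(f+h),\qquad G=\alpha g,\qquad \sigma=\alpha\mu\in(0,2),\qquad \tau=1-\sqrt{\alpha L/2}\in(0,1).$$

For a point $z$, let $x,y$ be the points computed from it in (2). Set $r=y-x=Tz-z$ and $v=z-\zeta(x)$. The argument of the second proximal operator is $x-v$, so the optimality conditions of the two proximal steps are

$$v\in\partial F(x),\qquad -v-r\in\partial G(y).\tag{4}$$

Thus $z$ is a fixed point if and only if $z=\zeta(x)+v$ for some $x$ and some $v\in\partial F(x)\cap(-\partial G(x))$. Any such $x$ is the unique minimizer $x^*$ of (1). Hence

$$\operatorname{Fix}T=\zeta(x^*)+(A\cap B),\qquad A:=\partial F(x^*),\quad B:=-\partial G(x^*).\tag{5}$$

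For a second point $z'$ we use primes, and we write $\Delta x=x'-x$, and so on. The first of our two inequalities is a variant of the averagedness estimate in [2]. Its short proof is in the Appendix.

**Lemma 1.** *Under Assumption 1, all $z,z'$ satisfy*

$$\|Tz'-Tz\|^2\le\|z'-z\|^2-\tau\big(2\sigma\|\Delta x\|^2+\|\Delta r\|^2\big).\tag{6}$$

*Moreover, $z^k$ converges to a fixed point, and $x^k,y^k\to x^*$.*

Write $e_k=\|x^k-x^*\|$ and $\rho_k=\|z^{k+1}-z^k\|$. For any fixed point $z^*$, inequality (6) for the pairs $(z^*,z^k)$ and $(z^k,z^{k+1})$ gives

$$D_k:=\|z^k-z^*\|^2-\|z^{k+1}-z^*\|^2\ \ge\ \tau(2\sigma e_k^2+\rho_k^2),\tag{7}$$

$$\rho_k^2-\rho_{k+1}^2\ \ge\ 2\tau\sigma\|x^{k+1}-x^k\|^2.\tag{8}$$

**NIDS algorithm.** Suppose that $n\ge2$ agents minimize $\hat f(\mathbf x)+\hat g(\mathbf x)=\sum_i\hat f_i(x_i)+\sum_i\hat g_i(x_i)$ subject to $x_1=\cdots=x_n\in\mathbb R^m$. Here the inner product is Euclidean. With $\hat\zeta=I-\alpha\nabla\hat f$ and a mixing matrix $\mathbf W$, the NIDS starts from $\mathbf w^1=\hat\zeta(\mathbf x^0)$ and iterates

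$$
\begin{aligned}
\mathbf x^k&=\operatorname{prox}_{\alpha\hat g}(\mathbf w^k),\\
\mathbf w^{k+1}&=\mathbf w^k-\mathbf x^k+\mathbf W\big(\mathbf x^k+\hat\zeta(\mathbf x^k)-\hat\zeta(\mathbf x^{k-1})\big).
\end{aligned}\tag{9}
$$

The choice in [1] is $\mathbf W=\Phi\otimes I_m$, where $\Phi=\sum_l q_lq_l^\top/(\mathbf 1^\top q_l)$ and $l$ runs over a family of cliques. The $j$th entry of $q_l$ is $1/n_j$ if clique $l$ contains agent $j$, and $0$ otherwise. Here $n_j$ counts the cliques of the family that contain $j$.

To relate (2) and (9), let $g=\delta_V$ and $P=P_V$. Then (2) becomes

$$z^{k+1}=P\zeta(x^k)+(I-P)(z^k-x^k).\tag{10}$$

If $z^1=\zeta(x^0)$, then $Pz^k=P\zeta(x^{k-1})$ for all $k\ge1$, and therefore

$$z^{k+1}=z^k-x^k+P\big(x^k+\zeta(x^k)-\zeta(x^{k-1})\big).\tag{11}$$

In particular, the NIDS with $\mathbf W=P$ is exactly the DYS.

## 3 Failure of the Linear Rate

This section disproves both theorems of [1] with one example and then locates the faulty step.

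### 3.1 A two-agent example

Consider two agents joined by one edge, which is the only clique used. Then $\Phi=\frac12\mathbf 1\mathbf 1^\top$, and $\mathbf W$ is the projector onto $V=\{x_1=x_2\}$. Let $m=2$, $2\le p<\infty$, $p'=p/(p-1)$, and

$$\hat f_i(x_i)=\tfrac12\|x_i-b_i\|^2,\qquad \hat g_i(x_i)=\|x_i\|_{p'},\qquad b_1=(1,1),\quad b_2=(1,-1).\tag{12}$$

By (11), the NIDS for (12) is the DYS with $f=\hat f$, $g=\delta_V$, $h=\hat g$, $M=I$, and $L=\mu=1$.

**Theorem 1.** *For (12) and every $\alpha\in(0,2)$, the minimizer is $x^*=0$, and $T$ has a unique fixed point $z^*$. Let $x^0=0$ and $z^1=\zeta(x^0)$.*

*(a) If $p=2$ and $\alpha=1$, then for every $\nu$ and every $k\ge1$,*

$$\Psi_k=\frac2k,\qquad e_k=\sqrt2\Big(\sqrt{1+1/k}-1\Big).$$

*(b) If $p=2$ and $\alpha\in(0,2)$ is arbitrary, then $\sum_k e_k=\infty$.*

*(c) If $\alpha=1$ and $\beta=1/(2p-2)$, then $e_k\asymp k^{-1/2-\beta}$ and $\rho_k\asymp k^{-1-\beta}$.*

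*Consequently, Theorems 1 and 2 of [1] fail for every choice of $\nu>0$ and $C\in(0,1)$.*

*Proof.* Let $K$ be the unit $\ell_p$ ball, so that $\partial\hat g_i(0)=K$. The elements of $\partial F(0)\cap V^\perp$ are the vectors $\alpha(u_1-b_1,u_2-b_2)$ with $u_1,u_2\in K$ and $u_1+u_2=(2,0)$. The only solution is $u_1=u_2=(1,0)$. By (5), $x^*=0$, and the unique fixed point is $z^*=((\alpha,0),(\alpha,0))$.

The data and the starting point are unchanged if we swap the agents and flip the sign of their second coordinates. We may therefore write

$$z^k=\big((\omega_k,t_k),(\omega_k,-t_k)\big),\qquad x^k=\big((\xi_k,\eta_k),(\xi_k,-\eta_k)\big).$$

On such vectors, $P$ keeps the first coordinates and annihilates the second. Thus (10) reads

$$\omega_{k+1}=\alpha+(1-\alpha)\xi_k,\qquad t_{k+1}=t_k-\eta_k,\qquad \omega_1=t_1=\alpha.$$

Moreau's decomposition gives $z_1^k-x_1^k=P_{\alpha K}(z_1^k)$. Hence $t_{k+1}$ is the second coordinate of $P_{\alpha K}(\omega_k,t_k)$. By Lemma 1, $t_k\to0$.

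(a) Here $\omega_k=1$ and $t_{k+1}=t_k/\sqrt{1+t_k^2}$. Hence $t_{k+1}^{-2}=t_k^{-2}+1$, so $t_k^2=1/k$. It follows that $\|z^k-z^*\|^2=2/k$ and $\|x_1^k\|=\sqrt{1+1/k}-1$. The second term of $\Psi_k$ vanishes because $\zeta$ is constant.

(b) Since $\|x_1^k\|=\max\{\|z_1^k\|-\alpha,0\}$, we have $t_{k+1}=t_k/(1+\|x_1^k\|/\alpha)$. As $t_1>0$ and $t_k\to0$, the product $\prod_k(1+\|x_1^k\|/\alpha)$ diverges. So does $\sum_k\|x_1^k\|$.

(c) Again $\omega_k=1$. If $t_k>0$, then $(1,t_k)\notin K$. Its projection $(c_k,t_{k+1})$ lies on the boundary of $K$, and $(\xi_k,\eta_k)$ is a positive multiple of the outer normal there. The coordinates of this normal have the signs of $c_k$ and $t_{k+1}$, which forces $c_k,t_{k+1}>0$. Thus, for all $k$,

$$c_k=(1-t_{k+1}^p)^{1/p},\qquad \xi_k=1-c_k,\qquad \eta_k=\xi_k\,(t_{k+1}/c_k)^{p-1}.$$

Since $t_k\to0$, we get $\xi_k\sim t_{k+1}^p/p$ and $t_k-t_{k+1}=\eta_k\sim t_{k+1}^{2p-1}/p$. In particular $t_k/t_{k+1}\to1$, and the mean value theorem gives

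$$t_{k+1}^{2-2p}-t_k^{2-2p}\to(2p-2)/p.$$

Hence $t_k\asymp k^{-\beta}$. This yields $e_k\asymp\xi_k\asymp k^{-1/2-\beta}$ and $\rho_k=\sqrt2\,\eta_k\asymp k^{-1-\beta}$.

Finally, $e_k\le\|z^k-z^*\|\le\Psi_k^{1/2}$. Either theorem of [1] would therefore make $e_k$ summable, contradicting (b). ∎

When $\alpha=1$, the point $z^1$ does not depend on $x^0$. Parts (a) and (c) therefore hold for every $x^0$.

### 3.2 The faulty step

The proof in [1, §7] replaces the argument $x^k+\zeta(x^k)-z^k$ of the projection by $x^k+\zeta(x^k)-\zeta(x^{k-1})$. The two vectors have the same projection $y^k$, but they define different subgradients of $g$ at $y^k$. The upper bound on $\Psi_k$ then reconstructs $z^k$ from the second subgradient, which actually returns $\zeta(x^{k-1})$. The component of $z^k-z^*$ in $V^\perp$ is lost. In Theorem 1(a), that component is the whole error.

**Remark 1.** The constant $C$ of [1] is also wrong without any regularizer. Take a cycle of $n\ge3$ agents with its edges as cliques. Let $\hat g_i=0$, $\hat f_i(x_i)=\frac12(x_i-\cos(2\pi i/n))^2$, and $\alpha=1$. Then $\mathbf x^*=0$, and $\Phi$ has entries $1/2$ on the diagonal and $1/4$ on the edges. For $k\ge1$, (9) gives

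$$\mathbf x^{k+1}=\Phi\mathbf x^k=\cos^2(\pi/n)\,\mathbf x^k.$$

This factor tends to $1$ as $n\to\infty$, whereas the constant in [1, Theorem 2] is the same for all $n$.

## 4 Corrected Convergence Rates

This section first gives the rate that holds under the original hypotheses. It then identifies when the rate is linear and transfers both results to the NIDS.

### 4.1 The rate under the original hypotheses

The next theorem needs neither $g=\delta_V$ nor a special initialization. We prove it in Section 5.

**Theorem 2.** *Suppose Assumption 1. Let $z^*$ be any fixed point, and let $R\ge\|z^1-z^*\|$. Then, for all $k\ge1$,*

$$\|x^k-x^*\|\le\frac{4R}{\tau\sigma\sqrt k},\qquad \|z^{k+1}-z^k\|\le\frac{4R}{\tau\sqrt\sigma\,k}.\tag{13}$$

*Moreover, these quantities are $o(k^{-1/2})$ and $o(k^{-1})$, respectively.*

By Theorem 1(c) with $p$ large, neither exponent can be improved, even for two agents in the plane and with instance-dependent constants.

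### 4.2 Linear convergence

Inequality (7) controls $e_k$ and $\rho_k$. A linear rate holds precisely when these in turn control the distance to the fixed points.

**Theorem 3.** *Suppose Assumption 1. Let $z^*=\lim_k z^k$, and let $x^0$ be arbitrary.*

*(a) Inequality (3) holds for all $k\ge1$ with some $\nu>0$ and $C\in(0,1)$ if and only if there is $\gamma\ge1$ such that*

$$\operatorname{dist}(z^k,\operatorname{Fix}T)^2\le\gamma(\sigma e_k^2+\rho_k^2)\qquad\text{for all }k\ge1.\tag{14}$$

*In that case, one may take any $\nu\in(0,\tau\sigma]$ and $C=\tau/(4\gamma)$.*

*(b) Let $g$ be polyhedral, for instance $g=\delta_V$. Let $h=h_0+h_1$, where $h_0$ is polyhedral and $h_1$ is convex and $L_1$-smooth. Then, for every $z^1$, (14) holds with some $\gamma$. Moreover, $e_k=O(\theta^k)$ for some $\theta\in(0,1)$ independent of $z^1$.*

*Proof.* (a) By (7), every fixed point $\bar z$ satisfies $\|z^*-\bar z\|\le\|z^k-\bar z\|$. Hence $\|z^k-z^*\|\le2\operatorname{dist}(z^k,\operatorname{Fix}T)$. Suppose (14), and let $0<\nu\le\tau\sigma$. Since $\zeta$ is nonexpansive, (7) gives

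$$\Psi_{k+1}\le\|z^k-z^*\|^2-\tau(\sigma e_k^2+\rho_k^2)\le\Big(1-\frac{\tau}{4\gamma}\Big)\|z^k-z^*\|^2.\tag{15}$$

This implies (3).

Conversely, suppose (3). The maps $T$, $\zeta$, and $\operatorname{prox}_{\alpha h}$ are nonexpansive, so $\Psi_{k+1}\le(1+\nu)\|z^k-z^*\|^2$. Choose an integer $N\ge1$ with $(1+\nu)(1-C)^{N-1}\le1/4$. Then $\|z^{k+N}-z^*\|\le\frac12\|z^k-z^*\|$. Since $\rho_k$ is nonincreasing by (8),

$$\tfrac12\|z^k-z^*\|\le\|z^{k+N}-z^k\|\le N\rho_k.$$

Thus (14) holds with $\gamma=4N^2$.

(b) The sets $A$ and $B$ in (5) are polyhedra with nonempty intersection. For such sets, Hoffman's bound [14] provides a constant $H$ with

$$\operatorname{dist}(v,A\cap B)\le H\big(\operatorname{dist}(v,A)+\operatorname{dist}(v,B)\big)\qquad\text{for all }v.$$

A polyhedral function $\phi$ that is finite at $x^*$ satisfies $\partial\phi(x)\subset\partial\phi(x^*)$ for $x$ near $x^*$. This is because every affine piece or constraint active at such an $x$ is also active at $x^*$.

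Apply this to $h_0$ and $g$. Since $x^k,y^k\to x^*$, (4) shows that for large $k$,

$$\operatorname{dist}(v^k,A)\le\alpha(L+L_1)e_k,\qquad \operatorname{dist}(v^k,B)\le\rho_k.$$

From $z^k=\zeta(x^k)+v^k$ and (5), we obtain

$$\operatorname{dist}(z^k,\operatorname{Fix}T)\le e_k+H\big(\alpha(L+L_1)e_k+\rho_k\big).$$

So the inequality in (14) holds for large $k$ with a constant independent of $z^1$, and (15) gives the factor $\theta$. Enlarging $\gamma$ covers the finitely many remaining indices, because $\rho_k=0$ implies $z^k\in\operatorname{Fix}T$. ∎

### 4.3 Application to the NIDS

**Assumption 2.**

- Each $\hat f_i$ is $L$-smooth and $\mu$-strongly convex, each $\hat g_i$ is proper, closed, and convex, and $0<\alpha<2/L$.
- The matrix $\mathbf W$ is symmetric, $O\preceq\mathbf W\preceq I$, and $\ker(I-\mathbf W)$ is the consensus subspace.
- There are a consensus vector $\mathbf x^*$ and $\mathbf s\in\partial(\hat f+\hat g)(\mathbf x^*)$ with $\sum_i s_i=0$.

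The formula in Section 2 shows that $\Phi$ is symmetric, positive semidefinite, and stochastic. It therefore meets the second condition when the cliques cover the edges of a connected graph. The third condition supplies the fixed point that [1] uses implicitly. It is automatic, for example, when the $\hat g_i$ are finite-valued.

**Corollary 1.** *Suppose Assumption 2. Let $\lambda$ be the smallest positive eigenvalue of $I-\mathbf W$, and put $R=\|\mathbf x^0-\mathbf x^*\|+\alpha\|\mathbf s\|/\sqrt\lambda$. Then the NIDS (9) satisfies*

$$\|\mathbf x^k-\mathbf x^*\|\le\frac{4R}{\tau\sigma\sqrt k},\qquad \|(I-\mathbf W)^{1/2}\mathbf x^k\|\le\frac{4R}{\tau\sqrt\sigma\,k}.$$

*These quantities are $o(k^{-1/2})$ and $o(k^{-1})$, respectively. If each $\hat g_i$ is the sum of a polyhedral function and a convex function with Lipschitz gradient, then $\|\mathbf x^k-\mathbf x^*\|=O(\theta^k)$ for some $\theta\in(0,1)$.*

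*Proof.* We use a lifting in the style of O'Connor and Vandenberghe [15]; similar liftings appear in [1], [12]. Define

$$J\mathbf x=\big(\mathbf W^{1/2}\mathbf x,\ (I-\mathbf W)^{1/2}\mathbf x\big),\qquad V=\mathbb R^{nm}\times\{0\}.$$

Then $J^\top J=I$ and $J^\top P_VJ=\mathbf W$. Let

$$f(x)=\hat f(J^\top x)+\tfrac\mu2\|x-JJ^\top x\|^2,\qquad g=\delta_V,\qquad h(x)=\hat g(J^\top x)+\delta_{\operatorname{Im}J}(x).$$

The function $f$ is $L$-smooth and $\mu$-strongly convex. Also, $\zeta(J\mathbf x)=J\hat\zeta(\mathbf x)$ and $\operatorname{prox}_{\alpha h}(z)=J\operatorname{prox}_{\alpha\hat g}(J^\top z)$. Start the DYS from $x^0=J\mathbf x^0$ and $z^1=\zeta(x^0)$. Multiplying (11) by $J^\top$ shows, by induction, that $J^\top z^k=\mathbf w^k$ and $x^k=J\mathbf x^k$.

Since $\mathbf s\perp\ker(I-\mathbf W)$, there is $v\in V^\perp$ with $J^\top v=\alpha\mathbf s$ and $\|v\|\le\alpha\|\mathbf s\|/\sqrt\lambda$. Then $v\in\partial F(J\mathbf x^*)$. Also $-v\in\partial G(J\mathbf x^*)$, because $J\mathbf x^*\in V$. Hence $z^*=\zeta(J\mathbf x^*)+v$ is a fixed point, and $\|z^1-z^*\|\le R$.

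Finally, $\|\mathbf x^k-\mathbf x^*\|=e_k$. Since $y^k\in V$, we also have $\|(I-\mathbf W)^{1/2}\mathbf x^k\|=\operatorname{dist}(x^k,V)\le\rho_k$. Theorems 2 and 3(b) now apply. ∎

## 5 Proof of Theorem 2

We construct a sequence that is nonincreasing, is summable, and dominates a multiple of $e_k^2$. Such a sequence is $o(1/k)$, a device used systematically in [18]. The construction starts from the Lagrangian value

$$\mathcal L(z)=F(x)+G(y)+\langle v,r\rangle,$$

which is finite by (4). Up to scaling and the term $\frac12\|r\|^2$, this is the envelope function of [16], [17]. Those works assume that the first proximal term is smooth, which we do not need. Our second inequality is the following.

**Lemma 2.** *Under Assumption 1, all $z,z'$ satisfy*

$$\mathcal L(z')-\mathcal L(z)\ \ge\ \tfrac\sigma2\|\Delta x\|^2+\|r\|^2+\langle z'-Tz,r'\rangle-\|\Delta x\|\big(\|r\|+\|r'\|\big).$$

*Proof.* The function $F$ is $\sigma$-strongly convex, and $\Delta y=\Delta x+\Delta r$. The subgradients in (4) therefore give

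$$
\begin{aligned}
\mathcal L(z')-\mathcal L(z)&\ge\tfrac\sigma2\|\Delta x\|^2+\langle v,\Delta x\rangle-\langle v+r,\Delta x+\Delta r\rangle+\langle v',r'\rangle-\langle v,r\rangle\\
&=\tfrac\sigma2\|\Delta x\|^2+\|r\|^2+\langle\Delta v-r,r'\rangle-\langle r,\Delta x\rangle.
\end{aligned}
$$

Now $\Delta v-r=z'-Tz-(\zeta(x')-\zeta(x))$, and $\zeta$ is nonexpansive. The Cauchy–Schwarz inequality finishes the proof. ∎

Define

$$\Gamma_k=\mathcal L(z^*)-\mathcal L(z^k),\qquad E_k=\Gamma_k+\frac{\rho_k^2}{\tau\sigma}.$$

We apply Lemma 2 to three pairs $(z,z')$.

*Lower bound.* The pair $(z^k,z^*)$ gives $\Gamma_k\ge\frac\sigma2e_k^2-e_k\rho_k\ge\frac\sigma4e_k^2-\rho_k^2/\sigma$. Since $\tau<1$,

$$E_k\ge\tfrac\sigma4e_k^2.\tag{16}$$

*Descent.* Put $\ell_k=\|x^{k+1}-x^k\|$. The pair $(z^k,z^{k+1})$ and the bound $\rho_{k+1}\le\rho_k$ give

$$\Gamma_k-\Gamma_{k+1}\ge\rho_k^2-2\ell_k\rho_k\ge\tfrac12\rho_k^2-2\ell_k^2.$$

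Adding (8) divided by $\tau\sigma$ yields

$$E_k-E_{k+1}\ge\tfrac12\rho_k^2.\tag{17}$$

*Summability.* The pair $(z^*,z^k)$ and the identity $-2\langle z^k-z^*,r^k\rangle=D_k+\rho_k^2$ give

$$\Gamma_k\le\tfrac12(D_k+\rho_k^2)+e_k\rho_k-\tfrac\sigma2e_k^2\le\tfrac12(D_k+\rho_k^2)+\frac{\rho_k^2}{2\sigma}.$$

By (7), $\rho_k^2\le D_k/\tau$. Since $\sigma<2$ and $\tau<1$,

$$E_k\le\Big(\frac12+\frac1{2\tau}+\frac1{2\tau\sigma}+\frac1{\tau^2\sigma}\Big)D_k\le\frac{4D_k}{\tau^2\sigma}.\tag{18}$$

The $D_k$ telescope, with sum at most $R^2$. Also, (16) and (17) give $E_i\ge\frac12\sum_{j\ge i}\rho_j^2$. Summing over $i$, we obtain

$$\frac12\sum_{j\ge1}j\rho_j^2\ \le\ \sum_{i\ge1}E_i\ \le\ \frac{4R^2}{\tau^2\sigma}.\tag{19}$$

Both $E_k$ and $\rho_k$ are nonnegative and nonincreasing. Keeping the first $k$ terms of each series shows that $kE_k$ and $k^2\rho_k^2/4$ are at most $4R^2/(\tau^2\sigma)$. Together with (16), this proves (13).

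Keeping instead the terms with index between $k/2$ and $k$ gives

$$\frac k2E_k\le\sum_{i\ge k/2}E_i\to0,\qquad \frac{k^2}4\rho_k^2\le\sum_{j\ge k/2}j\rho_j^2\to0.$$

Hence $e_k=o(k^{-1/2})$ and $\rho_k=o(k^{-1})$. ∎

## 6 Conclusion

A strongly convex smooth term and a subspace constraint do not make the DYS or the NIDS converge linearly, so Theorems 1 and 2 of [1] cannot be proved as stated. Whenever a fixed point exists, the last-iterate error is $o(k^{-1/2})$, and this exponent is optimal. Linear convergence is recovered for every $\alpha\in(0,2/L)$ when the regularizers are polyhedral up to a smooth term, with a factor that must depend on the network.

## Appendix: Proof of Lemma 1

Let $u=\alpha(\nabla f(x')-\nabla f(x))$, so that $\Delta x+\Delta v=\Delta z+u$. By (4) and the monotonicity of $\partial h$ and $\partial g$,

$$\langle\Delta x,\Delta v-u\rangle\ge0,\qquad \langle\Delta x+\Delta r,-\Delta v-\Delta r\rangle\ge0.$$

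Adding these gives $-\langle\Delta r,\Delta z\rangle\ge\langle\Delta x,u\rangle+\langle\Delta r,u\rangle+\|\Delta r\|^2$. With $a=\sqrt{2\langle\Delta x,u\rangle}$, it follows that

$$\|\Delta z\|^2-\|\Delta z+\Delta r\|^2\ge a^2+2\langle\Delta r,u\rangle+\|\Delta r\|^2.$$

Cocoercivity gives $\|u\|\le(1-\tau)a$, so the right side is at least $\tau(a^2+\|\Delta r\|^2)$. Strong convexity gives $a^2\ge2\sigma\|\Delta x\|^2$. Since $\Delta z+\Delta r=Tz'-Tz$, this proves (6), and hence (7).

By (7), the sequence $z^k$ is bounded and $e_k,\rho_k\to0$. Thus $x^k,y^k\to x^*$. Since $T$ is continuous, any cluster point of $z^k$ is a fixed point. The distance from $z^k$ to that point is nonincreasing by (7), so the whole sequence converges to it. ∎
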